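# The critical time step of representative Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu et al. discretize continuous time and hybrid time Bayesian networks by a *representative Bayesian network*, which has one hidden variable for each pair of entangled variables. We ask at which time steps this network can reproduce the continuous-time distribution exactly, allowing the hidden variables arbitrary finite domains. Suppose that there are $n$ variables with at most $q$ states each, and that all transition intensities lie in $[a,1]$ with $a>0$. We prove that an exact parameterization exists at every step below $(2+\log_2 r)^{-Cn}$, where $r$ is the number of root components and $C$ depends only on $q$ and $a$. For fixed $q\ge2$ and $a\le1/2$, the worst-case critical step is $(\log n)^{-\Theta(n)}$, and it is $e^{-\Theta(n)}$ when $r$ is bounded. We also give networks for which, over an exponentially wide range of steps, the hidden variables reduce the discretization error by at most a constant factor. If intensities may vanish, exactness can fail at every step.

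*Keywords:* Continuous time Bayesian networks; Dynamic Bayesian networks; Hidden variables; Discretization

## 1. Introduction

Dynamic systems are often specified in continuous time but analyzed at a finite set of time points. Continuous time Bayesian networks (CTBNs) [2] are compact models of such systems, and hybrid time Bayesian networks (HTBNs) [1] combine them with discrete-time variables. Translating these models into ordinary Bayesian networks makes standard inference algorithms available.

The obstacle is entanglement: during any interval, variables with a common ancestor can become dependent. Liu et al. [1] account for this by giving each such pair a hidden common parent. They study the independences of the resulting *representative Bayesian network*, fit its parameters by EM, and describe it as equivalent to the original model. However, pairwise hidden variables cannot produce every distribution [3–5], so exact parameters need not exist. Nor is it clear that a short step helps. Changes then become rare, but their relative correlations remain of order one.

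In this paper, we determine how short the step must be. We consider $n$ variables with at most $q$ states and intensities in $[a,1]$, $a>0$, and we obtain three results.

- Exact parameters exist at every step $\delta\le(2+\log_2r)^{-Cn}$, where $r$ counts the root components and $C=C(q,a)$ (Theorem 5).
- For large $n$, a binary network with $r=1$ and $a=1/2$ has error of order $n^2\delta^2$ throughout $e^{-n/100}\le\delta\le n^{-3}$, even with the best parameters. The same order is achieved without hidden variables (Theorem 7).
- For large $n$, a two-layer binary network with $a=1/2$ has no exact parameters throughout $(\ln n)^{-n/6}\le\delta\le n^{-3}$ (Theorem 8).

The first bound is therefore optimal up to the constant in the exponent, both for bounded $r$ and over all graphs.

The next section shows why the intensities must be positive, and Section 3 fixes the notation. Section 4 constructs the exact parameters, and Section 5 gives the matching obstructions. We end with a discussion of related work. All proofs of numbered results are in Appendix A.

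## 2. Motivating example

The heart failure model of [1] contains the chain

$$\text{heart attack}\to\text{loss of heart tissue}\to\text{raised troponin}.$$

Let these variables be binary. Suppose that each moves irreversibly from 0 to 1 at rate 1, and that the last two can do so only when their parent is 1. Starting from 000, the possible states after any positive time are 000, 100, 110 and 111.

The representative network has independent hidden variables $H_{12},H_{13},H_{23}$. Suppose it were exact. Choose values $(h_{12},h_{13},h_{23})$ that can produce 111 and values $(h'_{12},h'_{13},h'_{23})$ that can produce 000, all of positive probability. At $(h'_{12},h_{13},h_{23})$ the third variable can be 1. Hence the second variable must be 1 whenever its hidden parents equal $(h'_{12},h_{23})$. But at $(h'_{12},h'_{13},h_{23})$ the first variable can be 0, which gives an impossible state. This argument is in the style of [7, Appendix C].

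So no step is short enough for this chain. We will see that such a failure cannot occur when all intensities are positive.

## 3. Preliminaries

### 3.1. Continuous time Bayesian networks

Let $V=\{1,\dots,n\}$, $n\ge2$, be the vertices of a directed graph, which may have cycles. The variable $X_v$ takes values in a subset of $\{1,\dots,q\}$. It moves from $s$ to $s'\ne s$ with intensity $\lambda_v(s,s'\mid x_{\pi(v)})$, where $\pi(v)$ is its parent set. From now on, all these intensities lie in $[a,1]$ with $a>0$. The upper bound only fixes the unit of time. We write $Q$ for the joint intensity matrix.

Let $A(v)$ consist of $v$ and its ancestors, and put $A(S)=\bigcup_{v\in S}A(v)$. Distinct vertices are *adjacent*, written $u\sim v$, if $A(u)\cap A(v)\neq\varnothing$. The words *neighbor*, *path*, *connected* and *component* refer to this undirected graph unless stated otherwise.

A *root component* is a strongly connected component of the directed graph with no incoming arcs. Choose one vertex from each, and let $R$ be the resulting set and $r=|R|$. Every $A(v)$ meets $R$.

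### 3.2. Representative Bayesian networks

One time slice of the network in [1, Theorem 3] has the following form.

**Definition 3.1** (*Representative kernel*). A representative kernel is a transition matrix

$$K(x,y)=\mathbb E\prod_{v\in V}p_v\big(y_v\mid x_{A(v)},(H_{uv})_{u\sim v}\big).$$

Here the $p_v$ are conditional distributions, and the $H_{uv}=H_{vu}$ are independent finite-valued variables whose laws do not depend on $x$. The *error* of $K$ at step $\delta$ is the largest total variation distance between corresponding rows of $K$ and $e^{\delta Q}$. The step is *exact* if some representative kernel has error zero.

### 3.3. Patterns of change

A *pattern* $\sigma$ consists of a nonempty *support* $S\subseteq V$, initial values $x_{A(S)}$, and final values $y_S$ with $y_v\ne x_v$ for all $v\in S$. It is connected if $S$ is. Define

$$\rho(\sigma)=\delta^{-|S|}\Pr(X_S(\delta)=y_S\mid X(0)=x).$$

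This depends on $x$ only through $x_{A(S)}$. To describe its limit, give the vertices independent uniform times $\theta_v\in[0,1]$, and put

$$\rho_0(\sigma)=\mathbb E\prod_{v\in S}\lambda_v(x_v,y_v\mid z^v_{\pi(v)}),\qquad 
z^v_u=\begin{cases}y_u&\text{if }u\in S\text{ and }\theta_u<\theta_v,\\ x_u&\text{otherwise.}\end{cases}\tag{1}$$

**Lemma 1.** *We have $\rho\le1$ and $e^{-nq\delta}\rho_0\le\rho\le\rho_0+nq\delta$. These bounds remain valid if the event defining $\rho$ also requires some variables outside $S$ to end at their initial values.*

As in the parameterization of Drton and Richardson [8], only connected sets need to be matched.

**Lemma 2.** *For $y_v\neq x_v$, let $g_v\in[0,B]$ be a function of $y_v$, $x_{A(v)}$ and $(H_{uv})_{u\sim v}$. Suppose that $q\delta B\le1$, and that $\mathbb E\prod_{v\in S}g_v=\rho(\sigma)$ for every connected pattern $\sigma$ with support $S$. Then the step $\delta$ is exact.*

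## 4. Exact representation at short steps

### 4.1. General idea

A variable that rarely changes can afford to change only when its hidden parents take prescribed rare values. Among the variables that do change, such a value acts as a message. We use these messages to collect the whole pattern at one vertex, which then applies the correct weight.

Two difficulties arise. First, a connected pattern must not split into parts that each apply their own weight. We prevent this by ranking the vertices in about $\log r$ levels, and each vertex announces its level to all its neighbors. Second, a sender does not know which neighbors have changed. It therefore addresses a small fraction of them, and the intended reader compensates for the chance of being missed. Occasionally a message is read although nobody sent it. We bound the effect of these errors and then remove it by a fixed-point argument.

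### 4.2. Blocks

The *level* of a nonempty set $S$ is $1+\lfloor\log_2|A(S)\cap R|\rfloor$. It is at most $L=1+\lfloor\log_2r\rfloor$. The following lemma is an instance of Gyárfás's path argument [11].

**Lemma 3.** *Let $S$ be connected and $c\in S$. There is a path in $S$, starting at $c$, whose removal leaves only components of lower level than $S$.*

**Definition 4.1** (*Block*). A block $\beta$ is a connected pattern, with support $S_\beta$, together with a *head* $c_\beta\in S_\beta$. Its *size* is $|\beta|=|A(S_\beta)|$, and its level $\ell(\beta)$ is that of $S_\beta$. Fix a path as in Lemma 3, called the *spine* of $\beta$.

For each component left by the spine, fix a vertex $c$ in it, a spine vertex $p\sim c$, and a common ancestor $j\in A(c)\cap A(p)$. The restriction of the pattern to this component, with head $c$, is a *child* of $\beta$, with *reader* $p$ and *key* $j$.

The *unfolding* of $\beta$ consists of $\beta$, its children, their children, and so on. The spines in the unfolding partition $S_\beta$. The *label* that $\beta$ gives to $u\in S_\beta$ is the pair $(\ell,y_u)$, where $\ell$ is the level of the block whose spine contains $u$. Different children of a block are not adjacent, which gives the following property.

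> **(U)** If two spines in an unfolding contain adjacent vertices, then one of the two blocks belongs to the unfolding of the other.

**Example 4.1.** If $r=1$, every spine covers its whole support and there are no children. If one effect has several parentless causes, a block headed by the effect can have the effect alone as its spine. Its children are then the causes that changed.

### 4.3. Parameters

Let $0<\epsilon<1$, to be chosen later, and put

$$\eta=\frac a{2Lq},\qquad N=\frac{2^{10}n^8q^2}{a^2},\qquad \mu_\beta=\max\{\epsilon,N^{-|\beta|}\},$$

$$k_\beta=|\beta|\lceil\log_2n\rceil,\qquad d_\beta=|A(c_\beta)|\,k_\beta.$$

Give each connected pattern a free parameter $W(\sigma)\in[\rho(\sigma)/2,\rho(\sigma)]$. A block with pattern $\sigma$ has weight $w(\beta)=W(\sigma)/|S_\beta|$.

For every ordered pair $u\sim v$, take the following independent variables:

- a symbol $Z_{uv}$, equal to each of the $Lq$ labels with probability $\eta$, and blank otherwise;
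- a bit $I_{uv}(\beta)$ of mean $\epsilon$ for every block $\beta$;
- a bit $J_{uv}(\beta,j)$ of mean $\mu_\beta$ for every block $\beta$ and every $j\in V$.

The hidden variable $H_{uv}$ collects those belonging to $(u,v)$ and $(v,u)$. To *send* a bit $\xi$ means to multiply by $\xi/\mathbb E\xi$, and to *read* it means to multiply by $\xi$. In expectation, a sent bit contributes 1 whether or not it is read. A bit that is read but not sent contributes its mean.

**Definition 4.2** (*Response functions*). Given $x_{A(v)}$ and $y_v\neq x_v$, a *role* of $v$ is a block $\beta$ that agrees with these values and has $v$ on its spine. If $v=c_\beta$, the role also includes one of the $d_\beta$ *addresses* $(j,i)\in A(v)\times\mathbb Z_{k_\beta}$. The function $g_v$ is the sum, over all roles, of the product of the following factors.

1. For each $u\sim v$, the factor $\eta^{-1}\mathbf 1[Z_{vu}=(\ell(\beta),y_v)]$.
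2. For each $u\sim v$, a factor $\phi(Z_{uv})$. If $u\in S_\beta$, then $\phi$ is the indicator of the label that $\beta$ gives to $u$. Otherwise $\phi$ is 0 on labels of level at most $\ell(\beta)$ and 1 on other labels. In this case its value on the blank is the number in $[1,2]$ that makes $\mathbb E\phi=1$.
3. For each $u$ next to $v$ along the spine, $v$ sends $I_{vu}(\beta)$ and reads $I_{uv}(\beta)$.
4. If $v$ is the head, the factor $w(\beta)/\big(d_\beta\prod_\gamma w(\gamma)\big)$, where $\gamma$ ranges over the children of $\beta$. The head also sends $J_{vu}(\beta,j)$ to every $u\sim v$ with $j\in A(u)$ and $u\equiv i\pmod{k_\beta}$.
5. For each child $\gamma$ with reader $v$ and key $j'$, the factor $d_\gamma$. The reader also reads $J_{c_\gamma v}(\gamma,j')$.

**Lemma 4.** *One can choose $\epsilon$, depending only on $n,r,q,a$, so that the following hold whenever $nq\delta\le a^n/2$, for all $W$ in the stated ranges.*

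*(i) For every connected pattern $\sigma$ with support $T$,*

$$\mathbb E\prod_{v\in T}g_v=W(\sigma)+\mathcal E_\sigma(W),\qquad0\le\mathcal E_\sigma(W)\le\rho(\sigma)/2.$$

*(ii) Every $g_v$ is at most $(2+\log_2r)^{C'n}$, where $C'$ depends only on $q$ and $a$.*

**Theorem 5.** *There is a constant $C=C(q,a)$ with the following property. For every CTBN with $n$ variables, $r$ root components, at most $q$ states per variable and all intensities in $[a,1]$, every step $\delta\le(2+\log_2r)^{-Cn}$ is exact.*

The laws of the hidden variables do not depend on the intensities, so the result extends to hybrid models. Suppose that each continuous component of an HTBN satisfies the assumptions for every value of its discrete parents, and that consecutive time points are within the bound of Theorem 5. Give every variable in the component an arc from each discrete parent of the component; this adds arcs to those of [1, Definition 5.3]. The discrete parents are constant during a step and simply select the functions $p_v$. Every factor in [1, Definition 4.4] is then reproduced exactly.

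## 5. Limits of pairwise hidden variables

### 5.1. Inhibition

Pairwise hidden variables cannot make many events mutually inhibiting unless those events are exponentially rare.

**Lemma 6.** *In a row of a representative kernel, let $E_v$ be an event concerning the final value of $X_v$, with probability $e_v>0$. Then*

$$\sum_{u<v}\left(1-\frac{\Pr(E_u\cap E_v)}{e_ue_v}\right)_+^2\le\sum_v\ln\frac1{e_v}.$$

**Example 5.1.** The *inhibition network* has $n$ binary variables, each a parent of all the others. A variable flips at rate 1 if all the others are 0, and at rate $1/2$ otherwise. Here $r=1$.

**Theorem 7.** *Let $n$ be sufficiently large and $e^{-n/100}\le\delta\le n^{-3}$. Every representative kernel for the inhibition network has error at least $n^2\delta^2/200$. A kernel without hidden variables has error at most $2n^2\delta^2$.*

Thus the hidden variables gain at most a constant factor throughout this range. By Theorem 5, they remove the error entirely once $\delta\le2^{-Cn}$.

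### 5.2. Parity

With many root components, even an exponentially short step can fail.

**Example 5.2.** The *parity network* has $m=\lfloor n/2\rfloor$ binary causes and $m$ binary effects, plus an isolated variable of rate 1 if $n$ is odd. The causes have no parents and flip at rate 1. Each effect has all the causes as parents. It flips at rate 1 if an even number of them equal 1, and at rate $1/2$ otherwise.

**Theorem 8.** *For sufficiently large $n$, no step with $(\ln n)^{-n/6}\le\delta\le n^{-3}$ is exact for the parity network.*

The *critical step* of a class of CTBNs is the supremum of all $\delta_0$ such that every step $\delta\le\delta_0$ is exact for every member of the class.

**Corollary 9.** *Fix $q\ge2$ and $0<a\le1/2$. The class of CTBNs with $n$ variables, at most $q$ states per variable and intensities in $[a,1]$ has critical step $(\log n)^{-\Theta(n)}$. For any fixed bound on the number of root components, the corresponding subclass has critical step $e^{-\Theta(n)}$.*

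## 6. Discussion

We have shown that, for positive intensities, the representative network of [1] is equivalent to the continuous-time model at all sufficiently short steps. We have also found the worst-case scale of these steps. The obstructions come entirely from the restriction to pairs. A single hidden variable carrying all the clocks in the proof of Lemma 1 would give an exact network at every step.

Entanglement under discretization was already noted by Nodelman et al. [2], and approximate discretizations are studied in [16]. Fritz [3] and Steudel and Ay [4] showed that pairwise hidden variables impose inequality constraints, and Evans [5] developed the corresponding graphical theory. The closest positive result is that of Evans [6]: replacing a common hidden parent by pairwise ones changes no equality constraint and preserves the dimension. That result does not decide whether a given distribution satisfies the inequalities. Theorem 5 decides this along a curve that approaches the boundary of the probability simplex, and it does so with a sharp scale.

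Several of our tools are borrowed. Replacing a message by a rare shared guess is the mechanism behind detection-loophole models [9,10]. Local verification of a spanning structure resembles proof labeling schemes [12]. The entropy bound (6) below is standard in work on parallel repetition [13], and Finner's inequality [14] was applied to networks in [15].

A limitation is that Theorem 5 is an existence result, with steps far too short for practical inference. Its hidden domains are also large, although the Carathéodory argument of [7] reduces each to at most $q^{2n}+1$ values. The obstructions are asymptotic, and we have not optimized any constants. The critical step for intermediate values of $r$ remains open. It would also be interesting to know whether graphs of bounded degree admit a step that does not depend on $n$.

## Appendix A. Proofs

**Proof of Lemma 1.** Give each pair $(v,s)$ an independent Poisson clock of rate 1. When it rings and $X_v\ne s$, move $X_v$ to $s$ with probability equal to the current intensity of that move. This generates the CTBN using $k\le nq$ clocks.

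The event requires every clock $(v,y_v)$, $v\in S$, to ring. Hence $\rho\le1$. With probability $\delta^{|S|}e^{-k\delta}$, these clocks each ring once and no other clock rings. The event then has conditional probability $\rho_0$, and the other variables are unchanged. The probability that these clocks all ring and a further ring occurs is at most $\delta^{|S|}k\delta$, the expected number of such tuples of distinct rings. ∎

**Proof of Lemma 2.** Put $p_v=\delta g_v$ for $y_v\ne x_v$, and give the remaining mass to $x_v$. The two models then agree on the probabilities of connected patterns.

In both models, the probability of any pattern factorizes over the components of its support. In the CTBN, the components have disjoint ancestor sets and so depend on disjoint sets of clocks. In the representative network, they share no hidden variable. Finally, substituting $\mathbf 1[X_v=x_v]=1-\sum_{s\neq x_v}\mathbf 1[X_v=s]$ expresses every transition probability through pattern probabilities. ∎

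**Proof of Lemma 3.** Components of a subset of $S$ have disjoint ancestor sets. So at most one of them has the same level as $S$.

Start with the path consisting of $c$. We maintain the property that the remaining component of full level, if there is one, is adjacent to the last vertex of the path. While such a component $D$ exists, append a vertex $v\in D$ adjacent to the last vertex. Any new component of full level is a component of $D\setminus\{v\}$, and so is adjacent to $v$. The process terminates because $S$ is finite. ∎

**Proof of Lemma 4.** Call a quantity *moderate* if it is at most $(2+\log_2r)^{C''n}$ for some $C''=C''(q,a)$.

*Step 1: Basic bounds.* By Lemma 1 and $\rho_0\ge a^n$, we have $\rho_0/2\le\rho\le2\rho_0$. It follows that

$$(a/8)^{|\beta|}\le w(\beta)\le1,\qquad d_\beta\le|\beta|^2\lceil\log_2n\rceil\le n^3.$$

There are at most $n\binom nmq^{2m}\le(nq)^{2m}$ blocks of size $m$. The total number of blocks is at most $n(1+q^2)^n$, which is moderate.

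The children of a block have disjoint ancestor sets. There are thus at most $r$ of them, and their sizes sum to at most $n$. Therefore

$$\prod_{\gamma\text{ child of }\beta}\frac{d_\gamma}{w(\gamma)}\le\Lambda:=(32/a)^n\lceil\log_2n\rceil^r.\tag{2}$$

The number $\Lambda$ is moderate. If $r\ge\sqrt n$, use $\lceil\log_2n\rceil\le1+2\log_2r$. Otherwise use $n^{\sqrt n}\le4^n$.

*Step 2: Expansion.* Fix $\sigma$, and call its values the *true* values. Expand $\mathbb E\prod_{v\in T}g_v$ as a sum over assignments of roles to the vertices of $T$, and consider only nonzero terms. Write $\beta_v$, $S_v$ and $\ell_v$ for the block chosen by $v$, its support and its level. Factors 1 and 2 imply the following.

> **(E)** If $u,v\in T$ are adjacent, then either $u\in S_v$ and $\beta_v$ gives $u$ the label $(\ell_u,y_u)$, or $u\notin S_v$ and $\ell_u>\ell_v$.

In expectation, the symbols $Z$ contribute $\eta\le a$ for each $v\in T$ and each neighbor of $v$ in $S_v\setminus T$. All other symbols contribute 1.

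A *segment* is a maximal subpath of the spine of a block $\beta$ whose vertices all lie in $T$ and have chosen $\beta$. The segments partition $T$. A block is *active* if its whole spine is a segment. Every other segment is *broken*. A broken segment reads at least one unsent bit $I$.

A child of an active block is *genuine* if the bit that its reader reads was sent, and *forged* otherwise. We need two facts.

(A) *Adjacent vertices on different active spines have different levels.* If their levels were equal, (E) would put one vertex on the spine of the other's block. That block is active, so both vertices would have chosen it.

(B) *A block $\gamma$ is a genuine child of at most one active block.* Suppose it is a genuine child of $\beta$ and $\beta'$, with readers $p$ and $p'$, and that $\ell(\beta')\le\ell(\beta)$. If $p=p'$, then $\beta=\beta'$. Otherwise $p\sim p'$, because both descend from the vertex $j$ in the address chosen by $c_\gamma$. By (E), $p'\in S_\beta$. Moreover, $p'$ is adjacent to $S_\gamma$ and lies outside it. Since $S_\gamma$ is a component left by the spine of $\beta$, the vertex $p'$ lies on that spine. Hence $\beta'=\beta$.

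The active blocks therefore form a forest under genuine links. Call a block without a parent in this forest a *top*. An *outline* specifies the chosen blocks and which children of active blocks are genuine.

Suppose there are no broken segments, and sum the terms with a given outline. A genuine child has a forced address, so its factors $d_\gamma$ and $1/d_\gamma$ cancel. For a top, the sum over addresses of $1/d_\beta$ is at most 1. The factors $w$ telescope. The sum is thus at most

$$a^b\prod_{\text{tops }\beta}w(\beta)\prod_{\text{forged }\gamma}\frac{\mu_\gamma d_\gamma}{w(\gamma)},\tag{3}$$

where $b$ is the number of $v\in T$ with a neighbor in $S_v\setminus T$.

*Step 3: The main term.* Suppose there are no broken segments and no forged children. Each tree is then the full unfolding of its top. By (E), adjacent vertices lie in the same tree. Since $T$ is connected, there is only one tree, and its top has pattern $\sigma$.

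Conversely, each of the $|T|$ choices of head for $\sigma$ gives such an outline. Its symbols $Z$ all contribute 1, by (U), and its total weight is exactly $W(\sigma)/|T|$. These outlines together contribute $W(\sigma)$. The remaining terms are nonnegative and make up $\mathcal E_\sigma$.

*Step 4: Short forgeries.* Call $\gamma$ *short* if $N^{-|\gamma|}\ge\epsilon$, and *long* otherwise. Consider outlines with no broken segments, at least one forged child, and only short forged children. Fix the list of forged children together with their readers. Let $M$ be the sum of their sizes and $U$ the union of their supports. Thus $|U|\le|A(U)|\le M$.

Let the trees have vertex sets $T_i$ and tops $\beta_i$. The support of $\beta_i$ consists of $T_i$ and the supports of the forged children in that tree. By (E),

$$u\sim v\text{ in different trees and }\ell_u\le\ell_v\quad\Longrightarrow\quad u\in U.\tag{4}$$

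We first count the outlines. By (4), each component of $T\setminus U$ lies in one tree. There are at most $M$ such components. This is clear if $T\cap U=\varnothing$. Otherwise each component is adjacent to $T\cap U$, so their disjoint ancestor sets all meet $A(U)$.

These components and the single vertices of $T\cap U$ divide $T$ into at most $2M$ pieces. In particular, there are at most $2M$ trees. For each piece, name the head of the top of its tree. Together with the list and the true values, this determines the tops, and hence the outline. So there are at most $n^{2M}$ outlines with the given list.

We next compare weights. Call $v\in T$ *good* if $v\notin U$ and $v$ has no neighbor in $S_v\setminus T$. At most $b+M$ vertices of $T$ are not good. We claim that a good vertex $v\in T_i$ has the same factor in (1) for $\beta_i$ as for $\sigma$. The values $x_{A(v)}$ and $y_v$ agree by the definition of a role. Let $u\in\pi(v)$, so that $u\sim v$.

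- If $u\in T_i$, then $\beta_i$ contains $u$ with its true final value.
- If $u$ lies in another tree, then $\ell_u<\ell_v$ by (4). By (E), $\beta_i$ again contains $u$ with its true final value.
- If $u\notin T$, then $u\notin S_{\beta_i}$. Otherwise $u$ would lie in a forged child of this tree, and (U) would give $u\in S_v$ or $v\in U$. Both are excluded because $v$ is good.

This proves the claim. Let $\Pi$ be the expectation of the product of the factors of all good vertices. Good vertices in different trees are not adjacent, so their factors use disjoint sets of times $\theta$. Since all intensities lie in $[a,1]$,

$$\prod_i\rho_0(\beta_i)\le\Pi,\qquad \rho_0(\sigma)\ge a^{b+M}\Pi.$$

Using $w(\beta_i)\le2\rho_0(\beta_i)$ for at most $2M$ tops, we obtain

$$a^b\prod_iw(\beta_i)\le2(4/a)^M\rho(\sigma).$$

By (3) and Step 1, the given list contributes at most $2\rho(\sigma)\prod_{\text{forged }\gamma}z_\gamma$, where

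$$z_\gamma=n^3\left(\frac{32n^2}{a^2N}\right)^{|\gamma|}.$$

Summing over all blocks $\gamma$ and all possible readers $p$ gives

$$\sum_{\gamma,p}z_\gamma\le\sum_{m\ge1}\left(\frac{32n^8q^2}{a^2N}\right)^m=\frac1{31}.\tag{5}$$

All nonempty lists together therefore contribute at most $2\rho(\sigma)(e^{1/31}-1)<\rho(\sigma)/4$.

*Step 5: Faults.* Every remaining outline has a *fault* of one of two kinds:

- a long forged child, specified together with its reader;
- a broken segment, specified by its block, its two ends, and the reader on an active spine that genuinely reads its head, if there is one.

By (B), there is at most one such reader. The number of possible faults is moderate.

Fix an outline and sum over addresses. By (2), the factors belonging to a broken segment contribute at most $\epsilon\Lambda$. An active block that genuinely reads this segment leaves one further factor $d_\gamma/w(\gamma)\le\Lambda$. The other factors of active blocks telescope as in (3), and tops have weight at most 1. So the weight of the outline is bounded by a factor $\epsilon\Lambda^2$ for each fault and a factor $z_\gamma$ for each short forged child.

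Now fix the faults and the short forged children with their readers. We count the outlines by specifying three things.

1. *The levels of the vertices on active spines.* There are at most $L^n$ choices. By (A), they determine the vertex sets of these spines.
2. *The head of each active spine.* There are at most $2^n$ choices, since the spines are disjoint.
3. *The parent of each active block, if it has one.* For a block with head $c$, it suffices to give its key $j\in A(c)$ and the parent's level. Indeed, by (A), the descendants of $j$ on active spines of one level all lie on one spine.

The third item has at most $2L|A(c)|\le2L^2\,2^{|A(c)|/L}$ choices per block. Heads of equal level have disjoint ancestor sets, again by (A), so $\sum_c|A(c)|\le Ln$. This item therefore has at most $(4L^2)^n$ choices in total.

These data determine all active blocks by induction on the level, since a block is determined by its head, the true values on its spine and its ancestors, and its children. There are thus at most $(8L^3)^n$ outlines.

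Let $s$ be $\epsilon\Lambda^2$ times the number of possible faults. By (5), all outlines with faults contribute at most

$$(8L^3)^n\,e^{1/31}(e^s-1).$$

We can choose $\epsilon$, with $1/\epsilon$ moderate, so that this is at most $a^n/8\le\rho(\sigma)/4$. Together with Step 4, this proves (i).

*Step 6: The size of $g_v$.* The number of blocks is moderate, and the factor $1/d_\beta$ turns the sum over addresses into an average. Factors 1, 2 and 3 are at most $\eta^{-n}$, $2^n$ and $\epsilon^{-2}$, respectively. The remaining numerical factors in 4 and 5 have product at most $\Lambda$.

A head sends at most $1+n/k_\beta$ bits $J$. Their product is at most

$$\mu_\beta^{-1-n/k_\beta}\le\epsilon^{-1}N^{n/\lceil\log_2n\rceil}\le\epsilon^{-1}(2^{18}q^2/a^2)^n.$$

All these bounds are moderate, which proves (ii). ∎

**Proof of Theorem 5.** Choose $C$ so that $nq\delta\le a^n/2$ and $q\delta(2+\log_2r)^{C'n}\le1$. By Lemma 4, the continuous map

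$$W\mapsto\big(\rho(\sigma)-\mathcal E_\sigma(W)\big)_\sigma$$

sends the box $\prod_\sigma[\rho(\sigma)/2,\rho(\sigma)]$ into itself. Brouwer's theorem gives a fixed point. At this point $\mathbb E\prod_{v\in T}g_v=\rho(\sigma)$ for every connected pattern, so Lemma 2 applies. ∎

**Proof of Lemma 6.** Let $H_1,\dots,H_k$ be independent, and let $E$ be an event of positive probability. The chain rule for relative entropy gives

$$\sum_iD(P_{H_i\mid E}\,\|\,P_{H_i})\le D(P_{H\mid E}\,\|\,P_H)\le\ln\frac1{\Pr(E)}.\tag{6}$$

Non-adjacent pairs contribute nothing to the sum in the lemma. For $u\sim v$, put $f=\Pr(E_u\mid H_{uv})/e_u$ and $f'=\Pr(E_v\mid H_{uv})/e_v$. The two events are independent given $H_{uv}$, so

$$\frac{\Pr(E_u\cap E_v)}{e_ue_v}=\mathbb E[ff']\ge1-\mathbb E(1-f)_+-\mathbb E(1-f')_+.$$

Here we used $ff'\ge\min(f,1)\min(f',1)$. The two subtracted terms are the total variation distances from the law of $H_{uv}$ to its conditional laws given $E_u$ and $E_v$. By Pinsker's inequality, the square of their sum is at most the sum of the two corresponding relative entropies. Sum over the pairs and apply (6) to each $E_v$. ∎

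**Proof of Theorem 7.** For the upper bound, run the clocks of Lemma 1 with all parents frozen at their initial values. This gives a kernel without hidden variables. It agrees with the CTBN unless at least two rings occur, which has probability at most $(2n\delta)^2/2$.

For the lower bound, start from the zero state and let $Y$ count the ones at time $\delta$. By Lemma 1, in the CTBN each variable equals 1 with probability $(1+o(1))\delta$, and

$$\mathbb E\binom Y2=(1/4+o(1))n^2\delta^2.$$

Suppose a representative kernel has error less than $n^2\delta^2/200$. This is $o(\delta)$, so under that kernel each event $E_v=\{X_v=1\}$ has probability $(1+o(1))\delta$. Since $\ln(1/\delta)\le n/100$, Lemma 6 and the Cauchy–Schwarz inequality give, under that kernel,

$$\mathbb E\binom Y2\ge\left(\frac12-\frac1{\sqrt{200}}-o(1)\right)n^2\delta^2.$$

We now remove large values of $Y$. Finner's inequality [14] states that $\mathbb E\prod f_v\le\prod(\mathbb Ef_v^2)^{1/2}$ for nonnegative functions of independent variables, each variable entering at most two functions. Hence any eight of the $E_v$ occur together with probability at most $(1+o(1))\delta^4$. Since $n^6\delta^2\le1$, for large $n$ we have

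$$\mathbb E\left[\binom Y2\mathbf 1[Y\ge8]\right]\le28\,\mathbb E\binom Y8\le0.001\,n^2\delta^2.$$

The function $\binom Y2\mathbf 1[Y\le7]$ takes values in $[0,21]$. Its mean is at least $0.42n^2\delta^2$ under the representative kernel and at most $0.26n^2\delta^2$ under the CTBN. The error is therefore at least $0.16n^2\delta^2/21$, a contradiction. ∎

**Proof of Theorem 8.** Start from the zero state. Let $u\in\{0,1\}^m$ be the final state of the causes, and let $h(u)$ be the conditional probability that a given effect ends at 1. By Lemma 1, uniformly in $u$,

$$h(u)=\delta\left(\frac34+\frac14\int_0^1(1-2t)^{|u|}\,dt+O(n\delta)\right).$$

The integral equals $1/(|u|+1)$ for even $|u|$ and 0 for odd $|u|$. Also $n\delta\le n^{-2}$, and $h\le2\delta$.

Put $\tau=1/\ln m$. Let $\mathbb E_\tau$ denote the average over independent $u_i$ that equal 0 with probability $\tau$. Since $\mathbb E_\tau(-1)^{|u|}=(2\tau-1)^m=o(1/m)$, for large $m$ we obtain

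$$\Delta:=\mathbb E_\tau\big[(-1)^{|u|}h(u)\big]\ge\frac{\delta}{9m}.\tag{7}$$

Suppose the step is exact. Each cause ends at 1 with probability $p=(1+o(1))\delta$, and $\ln(1/p)\le\frac m2\ln\ln m$. Apply (6) to each cause and its $m$ hidden parents, and average over the effects. This gives an effect for which

$$\frac1m\sum_iD_i\le\frac12\ln\ln m,\qquad D_i=D(\nu_i^1\,\|\,\nu_i).$$

Here $\nu_i$ is the law of the hidden variable shared by this effect and cause $i$, and $\nu_i^s$ is its conditional law given $u_i=s$.

The causes share no hidden variables with each other. Consequently $h(u)=\sum_\xi\alpha(\xi)\prod_i\nu_i^{u_i}(\xi_i)$ for some function $0\le\alpha\le1$. With $\bar\nu_i=\tau\nu_i^0+(1-\tau)\nu_i^1$, this gives

$$\Delta=\sum_\xi\alpha(\xi)\prod_i\big(\tau\nu_i^0-(1-\tau)\nu_i^1\big)(\xi_i),\qquad
\sum_\xi\alpha(\xi)\prod_i\bar\nu_i(\xi_i)\le2\delta.$$

Call a value $\xi_i$ *decisive* if $\min\{\tau\nu_i^0,(1-\tau)\nu_i^1\}\le m^{-1/2}\bar\nu_i$ at that value. At any other value, the $i$th factor in $\Delta$ has absolute value at most $(1-2m^{-1/2})\bar\nu_i$. So the terms with at least $m/2$ non-decisive coordinates contribute at most $2\delta e^{-\sqrt m}$.

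We next bound the probability of decisive values. The values with $(1-\tau)\nu_i^1\le\tau\nu_i^0$ have $\bar\nu_i$-mass at most $2\tau$. The other decisive values form a set $F_i$ with $\nu_i^0(F_i)\le m^{-1/2}/\tau$. Hence $\nu_i(F_i)\le p+m^{-1/2}/\tau\le m^{-1/3}$. The data-processing inequality yields

$$D_i\ge\tfrac13\,\nu_i^1(F_i)\ln m-\ln2.$$

Thus $\bar\nu_i(F_i)\le\tau+3\tau(D_i+1)$, and all decisive values together have $\bar\nu_i$-mass at most $\tau(6+3D_i)$. The average $\bar t$ of these masses is $O(\ln\ln m/\ln m)$.

Let $k=\lceil m/2\rceil$. Under $\prod_i\bar\nu_i$, the probability that at least $k$ coordinates are decisive is at most

$$\frac{(m\bar t)^k}{k!}\le(2e\bar t)^{m/2}\le(\ln m)^{-0.4m}$$

for large $m$. Since $\alpha\le1$, this also bounds the remaining terms of $\Delta$. By (7),

$$\frac\delta{9m}\le2\delta e^{-\sqrt m}+(\ln m)^{-0.4m}.$$

For large $n$, this contradicts $\delta\ge(\ln n)^{-n/6}$. ∎

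**Proof of Corollary 9.** Theorem 5, with $r\le n$ or with $r$ bounded, gives both lower bounds on the critical step. Theorems 8 and 7 give the respective upper bounds. ∎
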